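# The Cost of Locating Outlying Columns from Adaptive Linear Measurements under Random Sparse Corruption

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an $N_1\times N_2$ matrix
$$D=L+S+C, \tag{1}$$
where $L$ has rank $r$, $S$ has Bernoulli($\rho$) support and arbitrary values, and $C$ has at most $K$ non-zero columns with random directions. The randomized design of Rahmani and Atia learns the column space of $L$ and then locates the outliers from about $r$ entries per column, up to a constant factor. We determine how much can be saved by arbitrary adaptive, noiseless linear measurements when the column space is given and is in general position. If $\rho=0$, then $K+1$ measurements suffice. For fixed $r$ and $0<\rho<1$, the optimal expected number at error probability $1/N_2$ is
$$(1+o(1))\,\frac{\rho\,(r+1)}{1-\rho}\,N_2,$$
provided $1\le K=o(N_2/\log N_2)$ and $N_1$ exceeds a suitable multiple of $\log N_2$. We also show that the usual convention that $L$ and $S$ vanish on the outlying columns changes the answer. For a tall Gaussian basis, bounded $K$, constant error probability and $(\log N_1)/r\le\rho\le 1/2$, the cost per column is $\Theta(\sqrt{\rho r/\log N_1})$ if $L$ vanishes there, and $\Theta(1)$ if both $L$ and $S$ do.

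## I. Introduction

Robust Principal Component Analysis (PCA) has mostly treated element-wise corruption [2] and outlying columns [3] as separate problems. Rahmani and Atia [1] combined them in the model (1) and proposed a randomized design with two phases. The first learns the column space (CS) of $L$ from a few columns. The second samples $m_2$ rows and flags the columns whose $\ell_1$ regression residual is not sparse. Their experiments indicate that $m_2$ is linear in $r$, so the second phase dominates the cost when $N_2$ is large. This paper asks how far any sensing strategy can improve that phase.

### A. Compressive outlier detection

When $S=0$, the saving is large. Li and Haupt [4] showed that, once the CS is learned, $O(K\log(N_2/K))$ linear measurements locate $K$ outliers. Their extensions to dense noise and to missing entries [5] again spend measurements on every column. Matched subspace detection [6] tests one uncorrupted column from slightly more than $r$ entries. These results are upper bounds, and we know of no earlier lower bound for locating outliers in (1).

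### B. Lower bounds for linear measurements

The adaptive lower bounds of [7], [8] hide the signal in dense Gaussian noise, which limits the information in each answer. The model (1) has no such noise. Streaming lower bounds for related problems, such as cascaded norms [9], count bits and do not apply to exact real answers.

Our proofs borrow three ideas. The leverage scores of a sketch sum to at most its size, a fact used against fixed cardinality sketches in [10], [11]. We divide this total among the columns, in the manner of a direct-sum argument [12]. We also compare two states of a single coordinate, as in the area theorem for erasure codes [13]. The new step is to make this comparison, with a sharp constant, when the measurements themselves react to the coordinate.

### C. Notation

For a matrix $A$, $a_i$ is its $i$-th row written as a column vector, $a^j$ is its $j$-th column, and $A_Z$ is the submatrix with rows in $Z$. The entry at position $e=(i,j)$ is $A(e)$. The norm $\|\cdot\|$ is Euclidean or spectral, and $\langle A,D\rangle=\operatorname{tr}(A^TD)$. We write $[n]=\{1,\dots,n\}$. Logarithms are natural unless a base is shown, and $c_1,c_2,\dots$ are positive absolute constants. Throughout, $1\le r<N_1$ and $1\le K\le N_2$.

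### D. Data model

**Data Model 1.** The data matrix is $D=UQ+S+C$, where $U\in\mathbb R^{N_1\times r}$.

1. $S$ is supported in a set $\Omega$ that contains each position independently with probability $\rho$.
2. $C$ vanishes outside an unknown set $\mathcal I$ of at most $K$ columns. The columns $c^j$, $j\in\mathcal I$, are non-zero, rotation invariant, and independent of each other and of $(Q,S)$.
3. $q^j\ne0$ for $j\notin\mathcal I$. The joint law of $(Q,S,\Omega)$ is otherwise arbitrary.
4. If $U$ is random, it is independent of $(Q,S,\Omega,C)$.

We distinguish three versions.

- **Version I** imposes nothing further.
- **Version II** requires $q^j=0$ for $j\in\mathcal I$.
- **Version III** requires $q^j=0$ and $s^j=0$ for $j\in\mathcal I$.

**Remark 1.** Version III is the model used for the simulations in [1]. Remark 1 of [1] admits any non-sparse outliers that lie outside the CS and whose small subsets are linearly independent. Versions I and II take this form after $Uq^j+s^j$ is absorbed into $c^j$.

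### E. Motivating scenario

Any $r+1$ entries of a vector in the CS satisfy a linear relation. One measurement can add up this relation over $g$ columns, and a zero answer clears all of them. The entries involved are all clean with probability $(1-\rho)^{(r+1)g}$, which suggests a cost of order $\rho r$ per column.

This calculation covers only one strategy. An exact real answer can carry unlimited information. For example, rapidly decaying weights can reveal where the first corrupted entry lies, and later measurements can avoid it. Counting degrees of freedom does not help either, because only the finite set $\mathcal I$ has to be found.

### F. Summary of contributions

- In Version I, for a given basis in general position, we find the exact asymptotic cost per column when outliers are few. It equals $\rho(r+1)/(1-\rho)$.
- In Versions II and III, for a given Gaussian basis and $\rho\le1/2$, we prove lower bounds linear in $N_2$. Polynomial-time schemes match them up to constants when $K$ is bounded, $\rho r\ge\log N_1$, and the matrix is tall enough.
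- All the lower bounds follow from one inequality, which prices the certification of a clean entry.

### G. Paper organization

Section II states the results. Section III describes the schemes that attain the bounds. The proofs are in the appendix.

## II. Measurement complexity of outlier detection

### A. Theoretical result

**Definition 1.** A *scheme* knows $U$, $\rho$ and $K$. It chooses matrices $A_1,A_2,\dots$, each a measurable function of a random seed and the earlier answers, and receives $\langle A_t,D\rangle$ exactly. After $T$ measurements it outputs a set $\hat{\mathcal I}$. It is *$\delta$-reliable* if $\mathbb P(\hat{\mathcal I}=\mathcal I)\ge1-\delta$ under every admissible law. Its *cost* is the supremum of $\mathbb ET$ over these laws. We write $m_{\rm I},m_{\rm II},m_{\rm III}$ for the infimum of the costs of $\delta$-reliable schemes in the three versions.

**Theorem 1.** *Suppose every $r$ rows of $U$ are linearly independent, $0<\rho<1$ and $0<\delta<1/2$. Then*
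$$m_{\rm I}\ \ge\ (1-2\delta)\,\frac{\rho(r+1)}{1-\rho}\,N_2 . \tag{2}$$
*If $N_1\ge n_0:=\lceil(2r+8\log(N_2/\delta))/(1-\rho)\rceil$, then*
$$m_{\rm I}\ \le\ \frac{\rho(r+1)}{1-\rho}\,N_2+(K+1)n_0 . \tag{3}$$
*If the values of $S$ on $\Omega$ are promised to be i.i.d. standard normal, (2) holds with an additional factor $2/3$.*

Taking $\delta=1/N_2$ gives the formula in the abstract.

**Remark 2.** Adding a vector of the CS to a column does not change its regression residual. Hence the second phase of [1] behaves identically in Versions I and II, and is subject to (2) in both. For fixed $\rho$, no scheme with this invariance can improve on the order $rN_2$ in either version. For small $\rho$, the possible saving is a factor of order $\rho$.

The hard instances for (2) use outliers close to the CS, and the sharp constant uses corruptions spread over many scales. The next lower bounds use outliers with the same expected energy as the clean inliers. Their corruptions are Gaussian with a single standard deviation, of order $N_1^{5/2}$.

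**Assumption 1.** The entries of $U$ are i.i.d. $N(0,1/r)$. Probabilities and expectations include the draw of $U$.

**Theorem 2.** *Suppose Assumption 1 holds, $0<\rho\le1/2$, $N_1\ge100$ and $\delta=1/4$. Put $x=\rho r/\log N_1$. Then*
$$m_{\rm II}\ge c_1\min\{x,\sqrt x\}\,N_2,\qquad m_{\rm III}\ge c_1\min\{x,1\}\,N_2 . \tag{4}$$
*If also $x\ge1$, $N_2\ge3$ and $N_1\ge c_2(r\log N_2)^2$, then*
$$m_{\rm II}\le c_2\sqrt x\,N_2\log(2K),\qquad m_{\rm III}\le c_2N_2\log(2K), \tag{5}$$
*and the schemes achieving (5) use polynomially many arithmetic operations.*

**Remark 3.** The lower bounds hold even for deciding between no outlier and one outlier. They remain valid if $U$ has to be learned. The upper bounds concern the second phase only and assume that $U$ is known exactly. We do not claim that (4) is tight when $x<1$ or when $K$ grows.

### B. The price of a clean entry

The lower bounds examine a scheme under the following *null law*. There are no outliers, and $Q$ has i.i.d. standard normal entries. Independently of $Q$, each position $e$ receives an independent variance $v_e$. It is $0$ with probability $1-\rho$, and is otherwise drawn from a distribution $\pi$ on $(0,\infty)$. Given the variances, the entries $S(e)\sim N(0,v_e)$ are independent.

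Given $U$ and the variances, $D$ is Gaussian, with
$$\Sigma(A):=\operatorname{Var}\langle A,D\rangle=\sum_j\|U^Ta^j\|^2+\sum_e v_eA(e)^2 .$$
The scheme does not know the variances, but the analysis may use them.

Let $\mathcal M_t=\operatorname{span}(A_1,\dots,A_t)$. Apply Gram–Schmidt to $A_1,A_2,\dots$ with respect to $\Sigma$ to obtain $B_1,B_2,\dots$, setting $B_t=0$ whenever the residual has zero variance.

**Definition 2.** The *precision* and the *leverage* of position $e$ at time $t$ are
$$p_e(t)=\sup\{A(e)^2: A\in\mathcal M_t,\ \Sigma(A)\le1\},\qquad \ell_e(t)=v_e\sum_{k\le t}B_k(e)^2 .$$
The *share* of column $j$ is $\Lambda_j(t)=\sum_{k\le t}\|U^Tb_k^j\|^2+\sum_i\ell_{ij}(t)$, where $b_k^j$ is column $j$ of $B_k$.

All three are nondecreasing in $t$. If $p_e(t)<\infty$, every zero-variance element of $\mathcal M_t$ vanishes at $e$, and so $p_e(t)=\sum_{k\le t}B_k(e)^2$. If $v_e>0$, then $p_e\le1/v_e$ and $\ell_e=v_ep_e$. Thus only clean entries can reach very high precision. Finally,
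$$\sum_e\ell_e(T)\le\sum_j\Lambda_j(T)=\sum_{k\le T}\Sigma(B_k)\le T . \tag{6}$$

**Lemma 3.** *Under the null law, the following hold for every scheme and every position $e$.*

*(a) If $\pi$ is the point mass at $v$ and $\beta\ge1/v$, then*
$$\mathbb E\,\ell_e(T)\ge\tfrac23\big(1-(1+v\beta)^{-3/2}\big)\,\frac{\rho}{1-\rho}\,\mathbb P\big(p_e(T)>\beta\big).$$

*(b) For every $\epsilon\in(0,1)$ there are $\pi$ and $\beta<\infty$, depending only on $\epsilon$, such that*
$$\mathbb E\,\ell_e(T)\ge\frac{\rho}{1-\rho}\,\mathbb P\big(p_e(T)>\beta\big)-\epsilon .$$

In words, a scheme that resolves an entry when it is clean spends a unit of leverage on it when it is corrupted. By (6), each resolved entry therefore costs about $\rho/(1-\rho)$ measurements.

## III. Proposed sensing methods

### A. Compressed parity checks

Suppose every $r$ rows of $U$ are independent. For $k>r$ and an $r$-element set $J\subseteq[k-1]$, let $h_{J,k}$ be the unique vector that is orthogonal to the CS, is supported in $J\cup\{k\}$, and has $k$-th entry 1. Put $h_k=h_{[r],k}$ and
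$$f_{kj}=h_k^Td^j,\qquad F_{kj}=\{(h_k-h_{J,k})^Td^j:\ J\subseteq[k-1],\ |J|=r\}.$$
Each $h_k-h_{J,k}$ lies in the span of $h_{r+1},\dots,h_{k-1}$. The finite list $F_{kj}$ can therefore be computed from $f_{r+1,j},\dots,f_{k-1,j}$.

> **Algorithm 1 (Version I).** All columns start active. For $k=r+1,\dots,n_0$:
>
> 1. Let $f=(f_{kj})$, indexed by the active columns. Measure inner products of $f$ with fresh standard Gaussian vectors.
> 2. Stop at the first $t\ge1$ for which some vector agrees with all $t$ answers and has at most $t-1$ coordinates outside their lists. Take this vector as $f$.
> 3. Deactivate every column with $f_{kj}\in F_{kj}$.
>
> **Output:** the columns that are still active.

Step 2 adapts the stopping idea of sequential compressed sensing [14], with lists in place of zeros. It uses exhaustive search, so Algorithm 1 is economical in measurements but not in computation.

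### B. Testing a column with fewer than $r$ measurements

In Versions II and III an outlying column is independent of $U$. It is known that dependence on $r$ Gaussian covariates can be detected from about $\sqrt r$ samples [15], [16]. The first trial below improves on this by adding up about $1/\rho$ selected entries in each measurement. The second uses the fact that a spherical vector has no unusually large projections. Each trial examines one column $d$ on a fresh block of rows.

> **Algorithm 2 (Versions II and III).**
>
> **Trial for Version II.** Let $k=\lceil c_3\sqrt x\rceil$, $n=\lfloor1/(2\rho)\rfloor$ and $g=\lceil N_1^{1/4}\rceil$.
>
> 1. Read $k$ entries $d(i)$. Let $w$ be the unit vector along $\tilde w=\sum_i\operatorname{sgn}(d(i))u_i$, with $\operatorname{sgn}0=1$.
> 2. From each of $kn$ further groups of $g$ rows, pick the row that maximizes $|u_i^Tw|$. Put $\varepsilon_i=\operatorname{sgn}(u_i^Tw)$.
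> 3. Split the groups in a fixed way into $k$ bundles of $n$. For each bundle, measure $Y=\sum_i\varepsilon_id(i)$ over its picked rows.
> 4. Vote "inlier" if at least $k/2+2\sqrt k$ of the values $Y$ are positive.
>
> **Trial for Version III.** Let $k$ be a large absolute constant, $\Gamma=10k^2$ and $n=25\Gamma^2r$.
>
> 1. Read $k$ entries $d(i)$.
> 2. For each of $k$ further disjoint sets $J$ of $n$ rows, draw a uniform unit vector $w\in\mathbb R^r$ and measure $Y=(U_Jw)^Td_J/\|U_Jw\|$.
> 3. Vote "inlier" if $\max|Y|>\Gamma\min|d(i)|$.
>
> **Decision.** Repeat trials until the inlier votes outnumber the other votes by $\lceil\log_9(8K)\rceil$, and then accept the column. Declare it an outlier if this has not happened after $\lceil c_4\log N_2\rceil$ trials.

## IV. Appendix

We first establish a change of measure for adaptive measurements. Linearly dependent measurements can be skipped, so we assume $T\le N_1N_2$. Condition on the seed, $U$ and the variances. The scheme is then deterministic, and $D$ is a centered Gaussian with variance form $\Sigma$. Put $y_t=\langle B_t,D\rangle$.

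The matrix $A_{t+1}$ is a function of the first $t$ answers. By induction, the conditional law of $D$ given these answers is the same as if the measurements had been fixed in advance. In particular, $y_t$ is conditionally standard normal whenever $B_t\neq0$.

Every time $\theta$ used below is the last $t\le T$ at which certain nondecreasing functions of $A_1,\dots,A_t$ are within given limits. Since $A_{t+1}$ is known at time $t$, $\theta$ is a stopping time. Let $\mathcal F_\theta$ be the $\sigma$-field of the first $\theta$ answers. It determines the event $\{\theta=T\}$ and, on that event, the output.

For a quadratic form $\Delta$, identified with its symmetric bilinear form, put $H=[\Delta(B_k,B_l)]_{k,l\le\theta}$ and $y=(y_k)_{k\le\theta}$. The increments $2y_t\sum_{k<t}H_{tk}y_k+H_{tt}(y_t^2-1)$ have conditional mean zero. Hence, if $H$ is bounded,
$$\mathbb E\,y^THy=\mathbb E\operatorname{tr}H . \tag{7}$$

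**Lemma 4.** *Let $P$ and $P'$ be the laws of the first $\theta$ answers when $D$ is a centered Gaussian with variance form $\Sigma$ and $\Sigma+\Delta$, respectively. Suppose that, for every sequence of answers, $\Delta(A)=0$ for all $A\in\mathcal M_\theta$ with $\Sigma(A)=0$.*

*(a) If $\Delta\succeq0$, then $P'(E)\ge\mathbb E_P[\mathbf 1_E\det(I+H)^{-1/2}]$ for all $E\in\mathcal F_\theta$.*

*(b) If always $\|H\|\le1/2$, then $\mathrm{KL}(P\|P')\le\mathbb E_P\|Hy\|^2$.*

*Proof.* At a step with $B_t=0$, the answer is the same linear function of the earlier answers under both laws. At any other step, $y_t$ has the conditional density of one coordinate given the preceding ones, in $N(0,I)$ under $P$ and in $N(0,I+H)$ under $P'$. The products of these densities telescope, so
$$\frac{dP'}{dP}=\det(I+H)^{-1/2}\exp\Big(\tfrac12\,y^T\big[I-(I+H)^{-1}\big]y\Big).$$
In case (a) the exponent is nonnegative. In case (b), use $\log\det(I+H)\le\operatorname{tr}H$ and $I-(I+H)^{-1}=H-H(I+H)^{-1}H$ to get
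$$-\log\frac{dP'}{dP}\le\tfrac12(\operatorname{tr}H-y^THy)+\|Hy\|^2 .$$
Now apply (7). ∎

We also use the following published facts.

- If an $n\times r$ matrix with $n\le r$ has i.i.d. $N(0,1/r)$ entries, its singular values are within $(\sqrt n+u)/\sqrt r$ of 1 with probability at least $1-2e^{-u^2/2}$ [17, Theorem II.13].
- Pinsker's inequality states that $|P(E)-P'(E)|\le\sqrt{\mathrm{KL}(P\|P')/2}$ [18, Ch. 4].
- The entropy inequality states that $\mathbb E_P\phi\le\mathrm{KL}(P\|P')+\log\mathbb E_{P'}e^\phi$ for bounded $\phi$ [18, Ch. 4].

### A. Proof of Lemma 3

Condition on the seed, $U$ and all variances except $v_e$. Let $P_v$ be the law of the answers when $v_e=v$. Let $p(t)$ be the precision of $e$ computed as though $v_e=0$, and put $p=p(T)$. This is the same function of the answers for every $v$. When $v_e=v>0$, Definition 2 gives
$$\ell_e(T)=\frac{vp}{1+vp},$$
which is read as 1 if $p=\infty$.

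For $h>0$, let $\theta(h)$ be the last $t\le T$ with $p(t)\le h$. Apply Lemma 4(a) to $P_0$ and $P_v$ at this time, with $\Delta(A)=vA(e)^2$. The matrix $H$ has rank at most one and trace at most $vh$. Also $\{p>h\}=\{\theta(h)<T\}\in\mathcal F_{\theta(h)}$. Therefore
$$P_v(p>h)\ge(1+vh)^{-1/2}P_0(p>h). \tag{8}$$

In both parts, $\beta\ge1/v$ for every $v$ in the support of $\pi$, so a corrupted entry never has $p_e(T)>\beta$. Under our conditioning,
$$\mathbb P(p_e(T)>\beta)=(1-\rho)P_0(p>\beta),\qquad \mathbb E\,\ell_e(T)=\rho\int\mathbb E_v\,\ell_e(T)\,\pi(dv). \tag{9}$$

*(a)* By (8),
$$\mathbb E_v\,\ell_e(T)=\int_0^\infty\frac{v\,P_v(p>h)}{(1+vh)^2}\,dh\ \ge\ P_0(p>\beta)\int_0^\beta\frac{v\,dh}{(1+vh)^{5/2}} .$$
The last integral equals $\frac23(1-(1+v\beta)^{-3/2})$. Use (9) and remove the conditioning.

*(b)* Put $R=3/\epsilon$, $n=\lceil2Re^{R^2}\rceil$, $h_k=R^{2k}$ and $\beta=h_n$. Let $\pi$ be uniform on the points $w_k=R^{1-2k}$, $k\in[n]$. Then $w_kh_{k-1}=1/R$ and $w_kh_k=R$. By (8),
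$$P_{w_k}(p>h_{k-1})\ge P_0(p>\beta)-1/R. \tag{10}$$

We next show that the scheme rarely abandons the entry at the scale of its corruption. Start from $P_0$ and add a fixed number $\xi$ to $D(e)$. Up to time $\theta(h)$, this leaves the zero-variance steps unchanged and shifts the conditional mean of $y_t$ by $\xi B_t(e)$. By the chain rule, the divergence of the resulting law from $P_0$ is at most $\xi^2h/2$. Averaging over $\xi\sim N(0,w_k)$ and using convexity gives
$$\mathrm{KL}(P_{w_k}\|P_0)\le R/2\quad\text{on }\mathcal F_{\theta(h_k)}.$$

The event $E_k=\{h_{k-1}<p\le h_k\}$ belongs to $\mathcal F_{\theta(h_k)}$. The entropy inequality with $\phi=R^2\mathbf 1_{E_k}$ gives
$$P_{w_k}(E_k)\le\frac1{2R}+e^{R^2}P_0(E_k).$$
The events $E_k$ are disjoint, so $\frac1n\sum_kP_{w_k}(E_k)\le1/R$. Together with (10), this yields
$$\frac1n\sum_kP_{w_k}(p>h_k)\ge P_0(p>\beta)-2/R .$$
If $v_e=w_k$ and $p>h_k$, then $\ell_e(T)\ge1-1/R$. Hence $\frac1n\sum_k\mathbb E_{w_k}\ell_e(T)\ge P_0(p>\beta)-\epsilon$, and (9) completes the proof. ∎

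### B. Proof of Theorem 1

**Lower bound.** Rescale $U$ so that $\|U\|\le1$. Let $\omega\in(0,1]$ be the least singular value among its $r\times r$ submatrices. Fix $\epsilon\in(0,1)$, take $\pi$ and $\beta$ from Lemma 3(b), and run a $\delta$-reliable scheme under the null law. Define the set of resolved rows of column $j$ by
$$Z_j(t)=\{i:\ p_{ij}(t)>\beta\}. \tag{11}$$

Fix $j$, and let $\theta$ be the last $t\le T$ with $|Z_j(t)|\le r$. Let $a$ be column $j$ of some $A\in\mathcal M_\theta$ with $\Sigma(A)\le1$, and let $a'$ be its part outside $Z_j(\theta)$. Then $\|U^Ta\|\le1$ and $\|a'\|\le\sqrt{N_1\beta}$. Since $a-a'$ has at most $r$ non-zero entries,
$$\omega\|a-a'\|\le\|U^T(a-a')\|\le1+\sqrt{N_1\beta}.$$
Thus $\|a\|\le M:=(1+2\sqrt{N_1\beta})/\omega$. In particular, $p_{ij}(\theta)\le M^2$ for all $i$, and zero-variance elements of $\mathcal M_\theta$ vanish on column $j$.

As an alternative law, add an independent outlier $c^j\sim N(0,\tau^2I)$ with $\tau^2=2\epsilon/(N_1M^2)$. This law is admissible in Version I, and it corresponds to $\Delta(A)=\tau^2\|a^j\|^2$. We have $\operatorname{tr}H=\tau^2\sum_ip_{ij}(\theta)\le2\epsilon$, so $\det(I+H)\le e^{2\epsilon}$.

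Under the alternative, the empty output is an error. Apply Lemma 4(a) to the event $\{\theta=T,\ \hat{\mathcal I}=\emptyset\}$, and average over the seed and the variances:
$$\delta\ \ge\ e^{-\epsilon}\,\mathbb P\big(\hat{\mathcal I}=\emptyset,\ |Z_j(T)|\le r\big).$$
Under the null law, $\mathbb P(\hat{\mathcal I}=\emptyset)\ge1-\delta$. Therefore
$$\mathbb E|Z_j(T)|\ge(r+1)(1-\delta-e^\epsilon\delta).$$
Summing Lemma 3(b) over all positions and using (6),
$$\mathbb ET\ge\frac{\rho(r+1)}{1-\rho}(1-\delta-e^\epsilon\delta)N_2-\epsilon N_1N_2 .$$
Letting $\epsilon\to0$ proves (2). For standard normal corruptions, use Lemma 3(a) with $v=1$ instead, and let $\beta\to\infty$ as well.

**Upper bound.** Consider round $k$ of Algorithm 1, assuming the earlier rounds were decoded correctly. Let $n_k$ be the number of coordinates of $f$ outside their lists.

The vectors considered after $t$ measurements form a finite union of affine spaces $V$ of dimension at most $t-1$. These spaces do not depend on the Gaussian vectors of the current round. The span of $V-f$ has dimension at most $t$, so $t$ Gaussian measurements are almost surely injective on it. Hence no vector other than $f$ is ever selected, and the round uses $n_k+1$ measurements. Note that $n_k$ is the number of columns that survive the round.

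An active column $j$ is deactivated in round $k$ exactly when $h_{J,k}^Td^j=0$ for some $J$. For an outlier this has probability zero, because $h_{J,k}^Tc^j$ has no atoms and is independent of $s^j$.

For an inlier, let $\nu_j$ be the row of its $(r+1)$-th position outside $\Omega$, extending the Bernoulli sequence past row $N_1$ if necessary. The column cannot survive round $\nu_j$, so it survives at most $\nu_j-r-1$ rounds. The mean of this quantity is $\rho(r+1)/(1-\rho)$. Each outlier survives at most $n_0$ rounds, and there are at most $n_0$ rounds. Summing $n_k+1$ over the rounds gives the cost in (3).

An error requires $\nu_j>n_0$ for some inlier. Put $\mu=n_0(1-\rho)$, so that $r\le\mu/2$. By Chernoff's bound, the error probability is at most $N_2e^{-\mu/8}\le\delta$. ∎

### C. Proof of the lower bounds in Theorem 2

Take $c_1=10^{-6}$, and let $mN_2$ be the relevant right side of (4). Set
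$$W=100N_1,\qquad\kappa=10^{-3}/N_1,\qquad\beta=\kappa^2/(W^2N_1),$$
and let $\pi$ be the point mass at $1/\beta$. Suppose a $\frac14$-reliable scheme has $\mathbb ET\le mN_2$ under the null law. We derive a contradiction.

**A column with few resolved rows.** By (6), some fixed column $j$ has $\mathbb E\Lambda_j(T)\le m$. Define $Z_j$ by (11). Since $\frac23(1-2^{-3/2})>0.4$, Lemma 3(a) gives $\mathbb E|Z_j(T)|\le2.5m/\rho$. With $n=\lfloor25m/\rho\rfloor\le r$, Markov's inequality gives
$$\mathbb P(|Z_j(T)|>n)\le0.1 .$$

Put $\eta=9\sqrt{n\log N_1/r}$. Then $\eta^2\le2025\,m/x$, and so $\eta\le0.05$. Call $U$ *good* if $\|U\|_F^2\le W$ and $\|I-U_ZU_Z^T\|\le\eta$ whenever $|Z|\le n$.

The first condition fails with probability at most $0.01$. The second is vacuous if $n=0$. Otherwise, apply the singular value bound with $u=2\sqrt{n\log N_1}$ to each of the at most $N_1^n$ sets of size $n$. All their singular values are within $\eta/3$ of 1, except with probability $2N_1^{-n}\le0.02$. Thus $U$ is good with probability at least $0.97$.

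**Geometry of the measurements.** Fix a good $U$, the seed and the variances. Let $\theta$ be a stopping time with $|Z_j(\theta)|\le n$, and let a prime denote the part of a vector outside $Z_j(\theta)$. The matrix $G=I-UU^T$ has $\|G\|\le W$. Hence, for all $a,z\in\mathbb R^{N_1}$,
$$|a^TGz|\le\eta\|a\|\|z\|+W\|a'\|\|z\|+W\|a\|\|z'\| . \tag{12}$$
Take $z=a$ and use $2W\|a\|\|a'\|\le\frac14\|a\|^2+4W^2\|a'\|^2$ to obtain
$$\|a\|^2\le2\|U^Ta\|^2+8W^2\|a'\|^2 . \tag{13}$$

If $a$ is column $j$ of some $A\in\mathcal M_\theta$ with $\Sigma(A)\le1$, then the choice of $\beta$ and (13) give
$$W\|a'\|\le\kappa,\qquad\|a\|\le2. \tag{14}$$
In particular, zero-variance elements of $\mathcal M_\theta$ vanish on column $j$. The first hypothesis of Lemma 4 therefore holds for any change to that column. Summing (13) over the vectors $b_k^j$ gives
$$\sum_{k\le\theta}\|b_k^j\|^2\le2\Lambda_j(\theta)+8\kappa^2 . \tag{15}$$

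In each version we choose $\theta$ and an admissible alternative law with $\mathcal I=\{j\}$. Let $\mathcal K$ be the divergence in Lemma 4(b), averaged over the seed, the variances and $U$, and counted as zero when $U$ is not good. Reliability, Pinsker's inequality and Jensen's inequality give
$$\tfrac34\le\mathbb P(\hat{\mathcal I}=\emptyset)\le0.03+\mathbb P(\theta<T)+\sqrt{\mathcal K/2}+\tfrac14 . \tag{16}$$

**Version II.** Replace $Uq^j$ by an independent $c^j\sim N(0,I)$, so that $\Delta(A)=(a^j)^TGa^j$. Let $\theta$ be the last $t\le T$ with $|Z_j(t)|\le n$. Then $\mathbb P(\theta<T)\le0.1$.

For a unit vector $\xi$, the matrix $A=\sum_k\xi_kB_k$ has $\Sigma(A)\le1$. Hence (12) and (14) give $\|H\|\le4\eta+4\kappa\le1/2$. Put $z=\sum_{k\le\theta}y_kb_k^j$. Since $\xi^THy=(a^j)^TGz$, the same inequalities give
$$\|Hy\|\le(2\eta+\kappa)\|z\|+2W\|z'\| .$$

By (7) and (15), $\mathbb E\|z\|^2\le2\mathbb E\Lambda_j(T)+8\kappa^2$. To bound $z'$, let $\theta_i$ be the last $t\le\theta$ with $p_{ij}(t)\le\beta$. If $i\notin Z_j(\theta)$, then $\theta_i=\theta$. So, by (7),
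$$\mathbb E\,z'(i)^2\le\mathbb E\Big(\sum_{k\le\theta_i}y_kB_k(i,j)\Big)^2=\mathbb E\,p_{ij}(\theta_i)\le\beta .$$
Thus $W^2\,\mathbb E\|z'\|^2\le\kappa^2$. After averaging, Lemma 4(b) yields
$$\mathcal K\le(16\eta^2+4\kappa^2)(2m+8\kappa^2)+8\kappa^2 .$$
Here $\eta^2m\le2025\,m^2/x\le2025c_1^2$ and $m\le N_1$, so $\mathcal K\le0.01$. The right side of (16) is then below $1/2$, a contradiction.

**Version III.** Replace the whole of column $j$ by an independent $c^j\sim N(0,I)$. Then $H=H_1-H_2$, where $H_1,H_2\succeq0$ come from the forms
$$\|a^j\|^2\qquad\text{and}\qquad\|U^Ta^j\|^2+\sum_iv_{ij}A(i,j)^2 .$$
Let $\theta$ be the last $t\le T$ with $|Z_j(t)|\le n$ and $\Lambda_j(t)\le0.1$. Then $\mathbb P(\theta<T)\le0.1+10m\le0.11$.

We have $\operatorname{tr}H_2=\Lambda_j(\theta)\le0.1$, and $\operatorname{tr}H_1\le0.21$ by (15). In particular, $\|H\|\le1/2$. Since $\|H_iy\|^2\le(\operatorname{tr}H_i)\,y^TH_iy$, identity (7) and the triangle inequality in $L^2$ give
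$$\mathcal K\le(0.21+0.1)^2<0.1 .$$
The right side of (16) is at most $0.62$, again a contradiction. ∎

### D. Proof of the upper bounds in Theorem 2

The trials are unchanged by positive scalings of $U$ and of the column. We therefore take the entries of $U$ to be standard normal, and we write an inlier as $d=Uq+s$ with $\|q\|=1$.

We show that, for each column, the indicators of correct votes stochastically dominate i.i.d. Bernoulli($0.9$) variables. For an inlier, we condition on $(q,s,\Omega)$ and, in Version II, on the positions of the picked rows. These data determine which trials are *favorable*, in a sense defined below. Trials will be favorable independently, each with probability at least $0.95$. Under the conditioning the trials are independent, so it suffices to show that a favorable trial is correct with probability at least $0.95$.

**Trial for Version II.** Given $w$, the rows in a group are i.i.d. The position of the picked row is therefore uniform, and independent of the picked vector and of step 1. The picked vector is
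$$u_i=\varepsilon_i\zeta_iw+u_i^\perp .$$
Here $\varepsilon_i$ is a uniform sign, $\zeta_i$ is the largest absolute value of $g$ standard normals, and $u_i^\perp$ is standard normal on $w^\perp$. These three are independent.

An outlying column is independent of $U$. Given the column and step 1, the values $Y$ are independent and symmetric. By Hoeffding's inequality the vote is wrong with probability at most $e^{-8}$. Given the column, different trials are independent.

For an inlier, each entry of step 1 avoids $\Omega$ with probability at least $1/2$, and so does the set of picked rows of each bundle. These events are independent. Call the trial favorable if at least $k/4$ entries and at least $k/4$ bundles avoid $\Omega$. This has probability at least $1-2e^{-k/8}$, which exceeds $0.95$ when $c_3$ is large.

Consider a favorable trial. With $\gamma_i=u_i^Tq$,
$$\tilde w^Tq=\sum_i\operatorname{sgn}(\gamma_i+s(i))\,\gamma_i .$$
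The terms are independent, with second moment 1 and mean $\sqrt{2/\pi}\,e^{-s(i)^2/2}$. The sum has mean at least $0.19k$, so it exceeds $k/6$ with probability $1-O(1/k)$. The part of $\tilde w$ orthogonal to $q$ is $N(0,kI_{r-1})$, and its norm is at most $10\sqrt{kr}$ with probability at least $0.99$. On these two events, $\alpha=w^Tq$ satisfies
$$\alpha/\sqrt{1-\alpha^2}\ge\sqrt{k/r}\,/60 .$$

Given such a $w$, the bundles are independent, and each yields
$$Y=\alpha\sum_i\zeta_i+\sqrt{(1-\alpha^2)n}\,\xi+\sum_i\varepsilon_is(i),$$
where $\xi$ is standard normal and the three terms are independent. The last two terms are symmetric, so $\mathbb P(Y>0)\ge1/2$ for every bundle.

The median $\mu$ of $\zeta_i$ is at least $c_5\sqrt{\log N_1}$, and $\sum_i\zeta_i\ge n\mu/2$ with probability at least $1/2$. Let $\Phi$ be the normal distribution function. Since $n\ge1/(4\rho)$, a bundle that avoids $\Omega$ has
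$$\mathbb P(Y>0)-\tfrac12\ \ge\ \tfrac12\Big(\Phi\Big(\frac{\mu\sqrt{nk/r}}{120}\Big)-\tfrac12\Big)\ \ge\ c_6\min\{1,\sqrt{k/x}\}.$$
The expected number of positive values thus exceeds $k/2$ by at least
$$\tfrac{c_6}4\sqrt k\,\min\{\sqrt k,\ k/\sqrt x\},$$
which is at least $4\sqrt k$ when $c_3$ is large. By Hoeffding's inequality, a favorable trial errs with total probability at most $O(1/k)+0.01+e^{-8}\le0.05$.

The trial takes $2k=O(\sqrt x)$ measurements. Since $x\ge1$, we have $kn=O(r)$, so it uses $O(rN_1^{1/4})$ rows.

**Trial for Version III.** For an outlier, scale invariance lets us take $d\sim N(0,I)$. The measurement vectors are orthonormal and independent of $d$, so all answers in all trials are i.i.d. standard normal. The ratio of two answers is Cauchy. A union bound over $k^2$ pairs bounds the error probability by $2k^2/(\pi\Gamma)<0.1$.

For an inlier, call the trial favorable if at least $k/4$ entries of step 1 avoid $\Omega$. This has probability at least $1-e^{-k/8}$. In a favorable trial, $\min|d(i)|\le1$ except with probability $3^{-k/4}$.

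For each set $J$, write $q=\alpha w+q^\perp$ with $q^\perp\perp w$, and put $a=U_Jw/\|U_Jw\|$. Then
$$Y=\alpha\|U_Jw\|+a^T(U_Jq^\perp+s_J).$$
Given $w$, the vector $a$ is uniform on the sphere and independent of $\|U_Jw\|$ and $U_Jq^\perp$. The second term is therefore symmetric given the first.

By the Paley–Zygmund inequality, the independent events $|\alpha|\ge1/(2\sqrt r)$ and $\|U_Jw\|\ge\sqrt n/2$ have probabilities bounded below by an absolute constant. Hence $|Y|\ge\sqrt{n/r}/4>\Gamma$ with probability at least $c_7$, independently for the $k$ sets, where $c_7$ does not depend on $k$. A large constant $k$ gives both required probabilities of $0.95$. The trial takes $O(1)$ measurements and $O(r)$ rows.

**Decision.** Put $h=\lceil\log_9(8K)\rceil$. Compare the vote difference with a random walk that steps in the correct direction with probability $0.9$.

An outlier is accepted with probability at most $9^{-h}\le1/(8K)$. An inlier uses at most $h/0.8$ trials in expectation. For large $c_4$, Hoeffding's inequality shows that it is declared an outlier with probability at most $1/(8N_2)$. The total error probability is at most $1/4$.

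The expected number of trials is
$$O(N_2\log(2K)+K\log N_2)=O(N_2\log(2K)).$$
Each column needs $O(rN_1^{1/4}\log N_2)$ rows, and these are available when $N_1\ge c_2(r\log N_2)^2$. This proves (5). ∎
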